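# FINDING MINIMUM TREES AND MATCHINGS WITH A FIXED CONGRUENCE CONDITION, AND SHORTEST TWO DISJOINT PATHS: A RANDOMIZED METHOD FOR BINARY WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns minimum weight problems whose feasible sets are the monomials of a multilinear polynomial over a finite field. The usual algebraic methods for such problems are efficient only for small weights. Suppose that the polynomial can be evaluated efficiently, and that its restrictions to a fixed number of variables, arbitrarily rescaled, satisfy one fixed nontrivial algebraic equation. We show that a minimum weight monomial can then be found in randomized polynomial time for weights given in binary. Applications include order-constrained spanning trees, perfect matchings and linear matroid parity under a congruence condition of fixed modulus, and the shortest two disjoint paths problem in undirected graphs with nonnegative lengths. When a number of links is prescribed exactly, the method takes randomized quasi-polynomial time.

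## 1. Introduction

Glover and Klingman [13] showed that a minimum spanning tree with a prescribed number of links at one node (the *order* of that node) can be found by a sequence of best exchanges. Their method works equally well for large and small weights. So do its successors for two-colored matroids [11], for matroid intersection, and for linear matroid parity [14]. Matroid intersection allows the orders to be prescribed at any set of pairwise nonadjacent nodes.

One further condition changes the situation. Suppose that the tree must also have an odd number of links at one more node, or that a perfect matching must contain an odd number of red edges. For a single matroid, proximity theorems handle conditions of this kind [15]. For bipartite matchings, however, neighboring solutions can already differ by a long cycle, and proximity fails [8]. What remains is the algebraic method [1, 5, 16, 18], which encodes the feasible sets as monomials of a determinant or Pfaffian and a weight $w_i$ as a power $t^{w_i}$. Its running time grows with the magnitude of the weights. Eisenbrand, Rohwedder and Węgrzycki [8] draw attention to this gap between feasibility and optimization.

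Several well known problems share this limitation. The algorithms for parity-constrained matching [12], shortest two disjoint paths [3] and shortest even directed cycles [4] are randomized and require small weights. To our knowledge, none of these problems was known to be solvable in randomized polynomial time for binary weights. The same holds for shortest odd cycles in undirected graphs without negative cycles [20]. See also [9] for weighted forms of exact matching.

We therefore study the problem that underlies all of them:

**M(w)** - *Given a multilinear polynomial and an integer weight, written in binary, for each variable, find a monomial of the polynomial that has minimum total weight.*

Our principal result (Theorem 1) solves M(w) in randomized polynomial time whenever the polynomial can be evaluated efficiently and obeys a fixed "law". A law is any nontrivial algebraic equation satisfied by all rescaled restrictions of the polynomial to $m$ variables. Our second result (Theorem 2) supplies laws for the polynomials that arise from Pfaffians. For binary weights and $n$ elements, we obtain the following randomized algorithms.

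1. Minimum weight linear matroid parity over a finite field, with a prescribed label sum in a finite abelian group $\Gamma$, takes time $n^{O(\log 2|\Gamma|)}$ times a polynomial in the input length. This is polynomial for fixed $\Gamma$. It covers perfect matchings, arborescences, and spanning trees with prescribed orders at nonadjacent nodes.
2. The same problems with an exactly prescribed number of red elements take quasi-polynomial time. We do not obtain polynomial time in this case.
3. Shortest two disjoint paths (undirected, nonnegative lengths), shortest even directed cycles and shortest odd undirected cycles (no negative cycles) take polynomial time.

The method reads the weights one binary digit at a time, as in cost scaling [10]. In place of a solution and dual prices, it carries a table of low order partial derivatives at one random point. Doubling all weights doubles the precision of the table. Changing one weight by one unit calls for derivatives just outside the table. The essential fact is that a law recovers these derivatives *with no loss of precision*, however nearly singular the equation is at the point in question.

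The idea that an equation expresses high coordinates of a tensor through lower ones comes from the finiteness theorems of Draisma and Kuttler [7] and Draisma and Eggermont [6]. The law of Theorem 2 is a rank bound on a matrix of partial derivatives, in the tradition of [19]. The encodings of paths and even cycles in the concluding section are adapted from [3, 4].

## 2. Notation and Results

Let $F_0$ be a finite field and let $P=\sum_S c_Sx^S$ be a multilinear polynomial over $F_0$ in $x_1,\dots,x_n$, where $x^S=\prod_{i\in S}x_i$. For $P\ne0$ and $w\in\mathbb Z^n$, let $\operatorname{opt}(w)$ be the least value of $w(S)=\sum_{i\in S}w_i$ over the sets $S$ with $c_S\neq0$. We write $\partial_J$ for the derivative with respect to all variables indexed by $J$, and $J+a$ for $J\cup\{a\}$.

Let $I$ be a set of $m\ge1$ indices, identified with $\{1,\dots,m\}$ in increasing order. Replace $x_i$ by $\gamma_ix_i$ for $i\in I$ and multiply $P$ by $\gamma_0$, where the $\gamma$'s are new indeterminates. The vector of the $2^m$ coefficients of the monomials $x^J$, $J\subseteq I$, will be called the *section* of $P$ on $I$. Its entries are polynomials in the $\gamma$'s and the variables outside $I$.

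A *law of order $m$* for $P$ is a nonzero polynomial $\Phi$ over $F_0$, in $2^m$ variables, that vanishes identically on every such section. The law has *size* $\Lambda$ if it is given by a division-free straight-line program of length at most $\Lambda$ whose intermediate results have degree at most $\Lambda$. For example, a product $\prod_i(a_i+b_ix_i)$ obeys the law $Z_\emptyset Z_{12}-Z_1Z_2$. A law remains valid when some variables of $P$ are set to constants.

Let $F$ be a finite extension of $F_0$. For a nonzero polynomial $Q$ with coefficients in $F[t]$, let $\operatorname{ord}Q$ be the exponent of the largest power of $t$ dividing $Q$, and put $\operatorname{ord}0=\infty$. The *initial form* $\operatorname{in}(Q)$ is obtained by dividing by this power and setting $t=0$. Define

$$P_w=\sum_S c_S\,t^{\,w(S)-\operatorname{opt}(w)}x^S,$$

so that $\operatorname{ord}P_w=0$. For a point $\xi\in F^n$, put

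$$T_J=(\partial_JP_w)(\xi)\in F[t].$$

The *table of precision $\rho$* for $w$ consists of the remainders $\tilde T_J$ of the $T_J$ modulo $t^\rho$, for $|J|\le m$. The $T_J$ may have exponentially large degree, but we shall never need $\rho>2n+2$.

We use throughout that a nonzero polynomial of degree $D$ vanishes at a uniformly random point over $F$ with probability at most $D/|F|$ [21]. Our first lemma describes how a table responds to the weights.

**Lemma 1.** (a) We have $\operatorname{opt}(2w)=2\operatorname{opt}(w)$. Replacing $t$ by $t^2$ turns the table of precision $\rho$ for $w$ into the table of precision $2\rho$ for $2w$.

(b) Let $w'$ result from $w$ by increasing or decreasing $w_a$ by one. Put $(\alpha,\beta)=(1,t)$ for an increase and $(\alpha,\beta)=(t,1)$ for a decrease, and let

$$
U_J=\begin{cases}\beta T_J, & a\in J,\\ \alpha T_J+(\beta-\alpha)\,\xi_a\,T_{J+a}, & a\notin J.\end{cases}\tag{1}
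$$

There is a $\delta\in\{0,1\}$ such that $(\partial_JP_{w'})(\xi)=t^{-\delta}U_J$ for all $J$. The difference $\operatorname{opt}(w')-\operatorname{opt}(w)$ is $\delta$ for an increase and $\delta-1$ for a decrease. If $\operatorname{in}(P_{w'})$ does not vanish at $\xi$, then $\delta=\operatorname{ord}U_\emptyset$.

*Proof:* Part (a) is immediate from the definition of $P_w$. For (b), write $P_w=P^0+x_aP^1$ with $P^0,P^1$ free of $x_a$, and let $Q=\alpha P^0+\beta x_aP^1$. Then $U_J=(\partial_JQ)(\xi)$. One of $P^0,P^1$ has order zero, so $\delta=\operatorname{ord}Q$ is $0$ or $1$. The polynomial $\sum c_St^{w'(S)}x^S$ equals $t^{\operatorname{opt}(w)}Q$ for an increase and $t^{\operatorname{opt}(w)-1}Q$ for a decrease. Hence $Q=t^\delta P_{w'}$, and all the assertions follow. ∎

When $|J|=m$, formula (1) may require an entry $T_{J+a}$ that is not in the table. The next lemma, on which everything else rests, recovers it at full precision.

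Fix $w$, a precision $\rho\ge1$, a set $I$ of $m$ indices, and an index $a\notin I$. For $J\subseteq I$, let $b_J\in F^{2^m}$ be the coefficient vector of $\prod_{i\in J}(x_i-\xi_i)$. For $z\in F^{2^m}$ and indeterminates $s,Y$, define

$$
H(s,Y)=\Phi\Big(\sum_{J\subseteq I}\tilde T_J\,b_J\;+\;t^\rho z\;+\;s\sum_{J\subsetneq I}\tilde T_{J+a}\,b_J\;+\;Y\,b_I\Big)=\sum_{i,j}h_{ij}s^iY^j. \tag{2}
$$

Only entries of the table appear here. Choose $e\ge1$ to minimize $\operatorname{ord}h_{0e}+e\rho$, and put

$$g(Y)=\sum_{i+j=e}h_{ij}Y^j. \tag{3}$$

**Lemma 2.** Let $\Phi$ be a law of order $m$ and size $\Lambda$ for $P\neq 0$, and let $\xi$ and $z$ be independent and uniformly random. Except with probability at most $m\Lambda/|F|$, the following holds for every $r$ with $0\le r<\rho$. If $X$ is the remainder of $T_{I+a}$ modulo $t^r$, and $\kappa$ is the coefficient of $t^r$ in $T_{I+a}$, then the initial form of $g(X+t^rY)$ is a nonzero constant multiple of $(Y-\kappa)^e$.

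*Proof:* Condition on the coordinates of $\xi$ outside $I+a$. Substitute them into $P_w$, and put an indeterminate $u$ in place of $x_a$. Let $p(u)$ be the coefficient vector of the resulting polynomial in the variables of $I$. This vector is a specialization of the section of $P$ on $I$, so $\Phi(p(u))=0$.

Let $Z$ be a vector of $2^m$ indeterminates. Since $\Phi\ne0$, we may write

$$\Phi\big(p(u)+t^\rho Z\big)=t^\mu\,\Psi(u,Z),\qquad \operatorname{ord}\Psi=0. \tag{4}$$

The initial form $\psi=\operatorname{in}(\Psi)$ is nonzero and satisfies $\psi(u,0)=0$. Neither $\mu$ nor $\Psi$ depends on $z$ or on the coordinates of $\xi$ in $I+a$.

We first show that $\psi$ varies in the direction $b_I$ for most $\xi$. Let $b(\zeta)$ be the coefficient vector of $\prod_{i\in I}(x_i-\zeta_i)$, and consider

$$E(u,Z,\zeta,\lambda)=\psi\big(u,Z+\lambda\, b(\zeta)\big)-\psi(u,Z).$$

Suppose that $E$ is the zero polynomial. The vectors $b(\zeta)$ with $\zeta\in\{0,1\}^I$ form a basis of $F^{2^m}$. Applying the identity $E=0$ once for each of them, with a separate indeterminate $\lambda$ each time, gives $\psi(u,Z)=\psi(u,0)=0$, a contradiction. Thus for some $j\ge1$ the coefficient of $\lambda^j$ in $E$ is a nonzero polynomial in $(u,Z,\zeta)$. Its degree is at most $m\Lambda$.

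We now relate $H$ to $\Psi$. Taylor's formula gives

$$p(\xi_a+s)=\sum_{J\subseteq I}(T_J+sT_{J+a})\,b_J.$$

Write $T=T_{I+a}$ and substitute $Y=sT+t^\rho\lambda$ in (2). Since $\tilde T_J\equiv T_J \pmod{t^\rho}$, the argument of $\Phi$ becomes

$$p(\xi_a+s)+t^\rho\,(z+z_0+sz_1+\lambda b_I),$$

where $z_0,z_1$ are vectors over $F[t]$ that depend on $\xi$ but not on $z$. By (4),

$$H(s,\,sT+t^\rho\lambda)=t^\mu\,\Psi(\xi_a+s,\;z+z_0+sz_1+\lambda b_I)=t^\mu\sum_{i,j}f_{ij}s^i\lambda^j, \tag{5}$$

with every $f_{ij}$ in $F[t]$.

The element $\xi_a$, the vector $z+z_0(0)$ and the vector $(\xi_i)_{i\in I}$ are independent and uniform. Evaluating $E$ at them shows that, except with probability $m\Lambda/|F|$, some $f_{0j}$ with $j\ge1$ has order zero. Assume that this is so. Setting $s=0$ in (5) gives $h_{0j}t^{j\rho}=t^\mu f_{0j}$ for every $j$. By the choice of $e$, it follows that $\operatorname{ord}f_{0e}=0$.

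The substitution $Y=sT+t^\rho\lambda$ is linear and homogeneous in $(s,\lambda)$. We may therefore compare the parts of total degree $e$ in (5) and then set $s=1$. This gives

$$g(T+t^\rho\lambda)=t^\mu\sum_{j=0}^e f_{e-j,\,j}\,\lambda^j.$$

Finally, write $T=X+t^r\theta$, so that $\theta(0)=\kappa$, and take $\lambda=t^{r-\rho}(Y-\theta)$. Then

$$g(X+t^rY)=t^{\,\mu-e(\rho-r)}\sum_{j=0}^e f_{e-j,\,j}\;t^{(e-j)(\rho-r)}\,(Y-\theta)^j.$$

Since $r<\rho$, all terms of the sum with $j<e$ are divisible by $t$. The initial form is therefore $f_{0e}(0)\,(Y-\kappa)^e$. ∎

These two lemmas yield our principal result.

**Theorem 1** (Binary Weights). Let $P$ be a multilinear polynomial in $n$ variables over a finite field $F_0$, and suppose that a law for $P$ of order $m$ and size $\Lambda$ is given. Let the weights be integers of at most $L_0$ bits. There is a randomized algorithm that, with probability at least $3/4$, solves M(w) or correctly reports that $P=0$. It evaluates $P$ at no more than $(n+1)^m$ points over an extension of $F_0$ of degree $O(m\log(n+1)+\log\Lambda+\log L_0)$. Its remaining work takes time

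$$(n+1)^m\cdot\operatorname{poly}\big(2^m,\ \Lambda,\ n,\ L_0,\ \log|F_0|\big).$$

In particular, for a fixed law and polynomial time evaluation over extension fields, M(w) is solvable in randomized polynomial time.

*Proof:* Replace $w_i$ by $w_i^*=2^nw_i+2^{i-1}$. A monomial that is optimal for $w^*$ is optimal for $w$, and its index set is read from the binary digits of $\operatorname{opt}(w^*)$ modulo $2^n$. It therefore suffices to compute $\operatorname{opt}(w^*)$.

Let $L$ be the largest bit length of the numbers $|w_i^*|$. Reading their digits from the most significant end leads from the zero vector to $w^*$ in $L$ rounds. Each round doubles the current vector and then changes at most $n$ coordinates by $\pm1$.

Choose $\xi\in F^n$ at random. For the zero weight vector we have $P_w=P$, and the table is known exactly from

$$(\partial_JP)(\xi)=\sum_{K\subseteq J}(-1)^{|J\setminus K|}\,P(\xi+\mathbf 1_K). \tag{6}$$

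If $P(\xi)=0$, report that $P=0$. This is correct when $P=0$, so assume from now on that $P\neq0$.

After each doubling we keep precision $2n+2$. For a unit change in coordinate $a$ at precision $\rho$, Lemma 2 supplies each missing $T_{I+a}$ modulo $t^\rho$, one coefficient at a time. Lemma 1(b) then gives the new optimal value and the new table of precision $\rho-1$. At the end of the round the precision is at least $n+2$, and by Lemma 1(a) the next doubling restores it.

The sequence of weight vectors and precisions does not depend on the random choices. The computation is correct unless the initial form of one of at most $nL+1$ polynomials $P_w$ vanishes at $\xi$, or one of at most $nL(n+1)^m$ applications of Lemma 2 fails. These events are defined in terms of the true tables, so their total probability is at most

$$(nL+1)\,\big(n+(n+1)^m m\Lambda\big)/|F|. \tag{7}$$

Take for $F$ the smallest extension of $F_0$ that makes (7) at most $1/4$. The operations are counted in Section 3. ∎

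It remains to show that laws are plentiful. For column vectors $u_i,v_i$ of length $2r$ over a commutative ring, put $M_i=u_iv_i^{\mathsf T}-v_iu_i^{\mathsf T}$. Let $W$ be the matrix with columns $u_1,v_1,\dots,u_n,v_n$, and let $\hat S$ denote the set of the $2|S|$ columns belonging to an index set $S$. We need two classical identities.

**Lemma 3.** (a) $\operatorname{Pf}\big(\sum_i x_iM_i\big)=\sum_{|S|=r}\det W[\hat S]\;x^S$.

(b) If $A$ is alternating and invertible, and $B=-W^{\mathsf T}A^{-1}W$, then

$$\operatorname{Pf}\Big(A+\sum_i x_iM_i\Big)=\operatorname{Pf}(A)\sum_S\operatorname{Pf}B[\hat S]\;x^S,$$

where $B[\hat S]$ is the principal submatrix on $\hat S$.

*Proof:* Part (a) is the identity behind Lovász's matroid parity algorithm [16]. It suffices to prove (b) for indeterminate entries over the integers. Let $\Theta$ be block diagonal with blocks $\begin{pmatrix}0&x_i\\-x_i&0\end{pmatrix}$, so that $\sum x_iM_i=W\Theta W^{\mathsf T}$. Then

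$$\det(A+W\Theta W^{\mathsf T})=\det A\cdot\det(\mathrm{Id}-\Theta B)=\det A\cdot\Big(\prod_i x_i\cdot\operatorname{Pf}(B-\Theta^{-1})\Big)^2.$$

The expression in parentheses expands to $\sum_S\operatorname{Pf}B[\hat S]x^S$. The two sides of (b) thus have the same square and the same nonzero constant term, so they are equal. ∎

Now let $R$ be a commutative $F_0$-algebra of dimension $N$, and let $\tau:R\to F_0$ be linear. Let the vectors $u_i,v_i$, an alternating matrix $A_0$, and coefficients $q_C$ be given over $R$. We call

$$P=\tau\Big(\sum_{|C|\le c}q_C\;x^C\,\partial_C\operatorname{Pf}\big(A_0+\textstyle\sum_i x_iM_i\big)\Big) \tag{8}$$

a *Pfaffian polynomial of type $(N,c)$*. The operator in (8) multiplies the coefficient of $x^S$ by $\sum_{C\subseteq S,\,|C|\le c}q_C$. This multiplier can be any polynomial of degree at most $c$ in the incidence vector of $S$. The choice $R=F_0^N$ gives sums of $N$ Pfaffians.

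**Theorem 2** (Pfaffian Laws). Let $d=\max(1,c,\lceil\log_2N\rceil)$. All Pfaffian polynomials of type $(N,c)$ obey one explicit law of order $O(d)$ and size $2^{O(d)}$.

*Proof:* Put $m=(2^{24}+24)d$. Divide a set $I$ of $m$ indices into a part $I_1$, consisting of $d$ groups of $2^{24}$ indices each, and a part $I_2$ of $24d$ indices. Let $U$ range over the sets that take one index from each group, and let $V$ range over all subsets of $I_2$. There are $2^{24d}$ choices of each. Define

$$\Phi(Z)=\det\big(Z_{U\cup V}\big)_{U,V}.$$

The entries are distinct indeterminates, so $\Phi\ne0$, and $\Phi$ has size $2^{O(d)}$ by [2]. We must show that this matrix is singular on every section. The factors $\gamma$ only rescale its rows and columns, and may be ignored.

Extend scalars to the algebraic closure of $F_0$, and give the variables outside $I$ arbitrary values $y_j$. Let $A=A_0+\sum_{j\notin I}y_jM_j$, and let $\pi(S)$ be the coefficient of $x^S$ in $\operatorname{Pf}(A+\sum_{i=1}^n x_iM_i)$. Write $C_1,C_2,C_3$ for the parts of $C$ in $I_1$, in $I_2$ and outside $I$. By (8), the entry in position $(U,V)$ is

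$$\tau\Big(\sum_{|C|\le c}q_C\;[C_1\subseteq U]\;[C_2\subseteq V]\;y^{C_3}\;\pi(U\cup C_3\cup V)\Big), \tag{9}$$

where a bracket is $1$ if its condition holds and $0$ otherwise.

Hold $y$ fixed in (9) and let $A$ range over all alternating matrices. The determinant is a polynomial in the coordinates of $A$, and the invertible $A$ form a nonempty Zariski open set. We may therefore assume that $A$ is invertible. Lemma 3(b) then gives

$$\pi(U\cup C_3\cup V)=\operatorname{Pf}(A)\,\operatorname{Pf}B[X\cup\hat V],\qquad X=\hat U\cup\hat C_3.$$

Permuting whole pairs of columns does not change these Pfaffians, so we may place $\hat I_2$ last. Expand $\operatorname{Pf}B[X\cup\hat V]$ over perfect matchings, and group the matchings by the set $J\subseteq\hat V$ of elements that are matched into $X$. This gives

$$\operatorname{Pf}B[X\cup\hat V]=\sum_{J\subseteq\hat I_2,\ |J|\le|X|}\sigma(X,J)\;[J\subseteq\hat V]\;\varepsilon(J,V)\,\operatorname{Pf}B[\hat V\setminus J].$$

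Here $\varepsilon(J,V)$ is the sign of the permutation that moves $J$ to the front of $\hat V$. The factor $\sigma(X,J)$ is the part of $\operatorname{Pf}B[X\cup J]$ contributed by matchings with no pair inside $J$, and it does not depend on $V$.

Consequently (9) is a sum, over pairs $(C_2,J)$, of terms $\tau(\alpha\beta)$ in which $\alpha$ does not depend on $V$ and $\beta$ does not depend on $U$. Each such term is a matrix of rank at most $N$. The pairs that occur satisfy

$$|C_2|+|J|\le|C_2|+2d+2|C_3|\le4d.$$

They can be regarded as subsets of size at most $4d$ of a set with $|I_2|+|\hat I_2|=72d$ elements. Their number is at most $(18\mathrm e)^{4d}<49^{4d}<2^{23d}$. The rank is therefore less than $N\cdot2^{23d}\le2^{24d}$, and the matrix is singular. ∎

Combining the two theorems gives the form in which we shall use them.

**Corollary.** Let a Pfaffian polynomial of type $(N,c)$ in $n\ge2$ variables be given by the data in (8), and let any of its variables be set to constants. Then M(w) can be solved with probability at least $3/4$ in time $n^{O(c+\log 2N)}$ times a polynomial in the input length.

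*Proof:* Pfaffians over a commutative ring can be evaluated without division in polynomial time [17]. Each of the at most $(n+1)^c$ derivatives in (8) is obtained as in (6). Now apply Theorem 1 with the law of Theorem 2. ∎

## 3. Updating Procedures

We now set out the computation of Theorem 1 as explicit rules and count its operations. The polynomial $P$ is consulted only at the start. All later steps use just the table, the point $\xi$ and the law.

**Rule For Completing The Table** - the entry $T_{I+a}$ at precision $\rho$

1. Choose $z\in F^{2^m}$ at random and compute $H$ from (2).
2. Select $e$ and form $g$ from (3). Write $e=Qe'$, where $Q$ is a power of the characteristic and $e'$ is prime to it. Set $X=0$.
3. For $r=0,\dots,\rho-1$, compute the initial form of $g(X+t^rY)$ and make it monic. Let $\eta$ be its coefficient of $Y^{e-Q}$, and let $\kappa$ be the $Q$-th root of $-\eta/e'$. Replace $X$ by $X+\kappa t^r$.
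4. Return $X$.

The rule is justified by Lemma 2, because $(Y-\kappa)^e=(Y^Q-\kappa^Q)^{e'}$. In a finite field, $Q$-th roots are unique and are found by exponentiation. If a step cannot be carried out, the run has failed and is abandoned.

**Rule For Changing One Weight** - coordinate $a$ at precision $\rho$

1. Apply the preceding rule to every set $I$ of $m$ indices with $a\notin I$.
2. Compute $U_J$ modulo $t^\rho$ from (1), for all $|J|\le m$.
3. Set $\delta=0$ if $U_\emptyset$ has a nonzero constant term, and $\delta=1$ otherwise.
4. Record $t^{-\delta}U_J$ modulo $t^{\rho-1}$ as the new table, and update the optimal value by Lemma 1(b).

**Rule For The Whole Computation**

1. Choose $\xi$ and compute the first table from (6). Stop if $P(\xi)=0$. Otherwise set the optimal value to $0$.
2. For each binary position of $w^*$, beginning with the highest, double the optimal value, replace $t$ by $t^2$, and keep precision $2n+2$. Then make the unit changes required by that position.

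In computing $H$, every intermediate polynomial has degree at most $\Lambda$ in $(s,Y)$ and at most $\Lambda\rho$ in $t$. One completion therefore takes time polynomial in $2^m$, $\Lambda$, $n$ and $\log|F|$. There are at most $nL(n+1)^m$ completions, and the other steps cost no more. This establishes the time bound of Theorem 1. The error probability can be reduced by repetition in the usual way.

The constants in Theorem 2 were chosen for a short proof. When $R$ and $\tau$ are fixed and $c=0$, a law of much smaller order exists. By Lemma 3(b), every section lies in the Zariski closure of the set of vectors $\big(\tau(\gamma\operatorname{Pf}B[\hat S])\big)_S$, where $\gamma\in R$ and $B$ is a $2m\times2m$ alternating matrix over $R$. These $2^m$ polynomials involve $N(1+m(2m-1))$ parameters, so they are algebraically dependent once this number is less than $2^m$. Thus $m=7$ suffices for $N=1$, and $m=8$ suffices for $N=2$, the case of a parity condition.

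## 4. Order-Constrained Trees, Matroid Extensions and Disjoint Paths

Given pairs of vectors $u_i,v_i\in F_0^{2r}$, a *parity base* is a set of $r$ indices whose $2r$ vectors are linearly independent. All algorithms in this section are randomized, with success probability at least $3/4$, and all weights are integers written in binary.

**Theorem 3** (Prescribed Labels). Let $n\ge2$ pairs of vectors over a finite field be given. Let each pair have a weight and a label in a finite abelian group $\Gamma$. A minimum weight parity base with a prescribed label sum can be found, or its absence reported, in time $n^{O(\log2|\Gamma|)}$ times a polynomial in the input length. The same holds, with $n$ the number of edges, for

(1) perfect matchings of an arbitrary graph;

(2) spanning arborescences with a given root;

(3) spanning trees with prescribed orders at any set of pairwise nonadjacent nodes.

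*Proof:* Let $R$ be the group algebra $F_0[\Gamma]$, and let $\tau$ extract the coefficient of the prescribed element. Multiply each $u_i$ by its label. By Lemma 3(a), the monomials of $\tau(\operatorname{Pf}\sum x_iM_i)$ are exactly the parity bases with the prescribed label sum. This polynomial has type $(|\Gamma|,0)$, so the corollary applies.

For (1), represent an edge by the unit vectors of its endpoints. For (2) and (3), recall that the common bases of two matroids of rank $r$, represented by vectors $a_i,a_i'\in F_0^r$, are the parity bases of the pairs $(a_i,0),(0,a_i')$. In both cases we intersect the graphic matroid with a partition matroid. In (2) the classes are the sets of arcs entering each node. In (3) they are the stars of the constrained nodes, which are disjoint, together with one class for all remaining edges. Both matroids are representable over any field with at least $n$ elements, the second by Vandermonde blocks. ∎

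Part (3) permits order constraints at $k$ further nodes, which may be adjacent to each other and to the nodes already constrained. Label each edge by its incidence vector with these nodes in $\mathbb Z_q^k$. For fixed $k$ and $q$, their orders can then be prescribed modulo $q$ in polynomial time. Taking $q$ to be the number of nodes prescribes them exactly, at the cost of a factor $n^{O(k\log n)}$.

Similarly, $\Gamma=\mathbb Z_{n+1}$ yields a minimum weight perfect matching with exactly $K$ red edges in quasi-polynomial time. Hence that problem is not NP-hard, even with binary weights, unless every problem in NP has a randomized quasi-polynomial algorithm.

**Theorem 4** (Cycles and Paths). Each of the following can be found, or its absence reported, in randomized polynomial time:

(1) a shortest cycle with an odd number of edges, in an undirected graph without negative cycles;

(2) a shortest directed cycle with an even number of arcs, in a digraph without negative cycles;

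(3) two node-disjoint paths of minimum total length that join two given pairs of distinct terminals, in an undirected graph with nonnegative lengths.

*Proof:* Loops and parallel edges are dealt with directly, so assume that there are none.

(1) Replace each node $v$ by two adjacent copies. Replace each edge $f=uv$ by two adjacent nodes $f_u,f_v$, and join $f_u$ to both copies of $u$ and $f_v$ to both copies of $v$. The two edges from $f_u$ to the copies of $u$ receive the length of $f$ and the label $1\in\mathbb Z_2$. All other lengths and labels are zero.

A perfect matching selects those $f$ for which $f_uf_v$ is not used. The possible selections are exactly the unions of node-disjoint cycles. Label sum $1$ means that an odd number of edges is selected, so one of the cycles is odd, and the others have nonnegative length. Conversely, each odd cycle is such a selection. Apply Theorem 3.

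(2) Add a loop of length zero at each node, number the nodes, and work in characteristic two. Represent an arc $(i,j)$ by the pair $(\mathbf e_i,0),(0,\mathbf e_j)$ of unit vectors. The parity bases are the cycle covers, which we regard as permutations, and each has coefficient $1$ in Lemma 3(a).

Put $q_C=1$ when $C=\{(i,j),(k,l)\}$ with $i<k$ and $j>l$, and $q_C=0$ otherwise. The multiplier in (8) then counts inversions. Thus the sum of the monomials of all *odd* permutations is a Pfaffian polynomial of type $(1,2)$. An odd permutation contains an even cycle, and its other cycles have nonnegative length. Conversely, an even cycle completed by loops is an odd permutation. Apply the corollary.

(3) Number the terminals $1,2,3,4$, the desired pairing being $12|34$. For each edge $f=uv$ introduce nodes $f^-,f^+$, a *middle arc* $f^-\to f^+$, arcs from $u$ and $v$ to $f^-$, and arcs from $f^+$ to $u$ and $v$. Put a loop at every node other than the terminals.

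Form three digraphs by adding two *closing arcs* as listed below. In each, delete every other arc that enters the head or leaves the tail of a closing arc.

| Digraph | Closing arcs | $12\vert34$ | $13\vert24$ | $14\vert23$ |
|---|---|---|---|---|
| first | $3\to1,\ 4\to2$ | – | 2 | 1 |
| second | $2\to1,\ 4\to3$ | 2 | – | 1 |
| third | $3\to1,\ 2\to4$ | 1 | 2 | – |

Every cycle cover uses both closing arcs. Removing them leaves two disjoint paths, which correspond to node-disjoint paths pairing the terminals in the original graph, and a cycle cover of the remaining nodes. Call the two undirected paths, together with this remaining cover, a *configuration*.

Each configuration occurs once in exactly two of the three digraphs, with the same middle arcs. The table shows how many cycles its paths form with the closing arcs. For the pairings $13|24$ and $14|23$, the two occurrences have the same number of cycles, and hence the same sign. For $12|34$ they have opposite signs.

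Add the three polynomials of odd permutations constructed as in part (2). The result has type $(3,2)$: take $R=F_0^3$, and give an arc zero vectors in any component whose digraph does not contain it. Set every variable to $1$ except those of the middle arcs, and give the middle arc of $f$ the length of $f$. In characteristic two, the resulting polynomial is the sum of the monomials of the configurations with pairing $12|34$.

Every surviving monomial therefore contains the edge set of a feasible pair of paths. Conversely, the edge set of a feasible pair arises from exactly one configuration, namely that pair completed by loops, so it survives. Since lengths are nonnegative, a minimum weight monomial contains an optimal pair. The corollary completes the proof. ∎

Two questions remain open. Our method depends on a random point, and we have no deterministic substitute for it. Also, an exactly prescribed number of links leads to a law of logarithmic order, and hence to a table of quasi-polynomial size. In that case each single completion already takes polynomial time, so the remaining obstacle is the size of the table.
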